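\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\BigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\newcommand{\BlockProx}{\textup{\textsc{BlockProx}}}
\newcommand{\MemProx}{\textup{\textsc{MemProx}}}
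\newcommand{\ClusterProx}{\textup{\textsc{ClusterProx}}}

\title{The Message Complexity of\\ Graph-Guided Optimization on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ nodes with convex losses are coupled by $m$ pairwise convex regularizers whose Lipschitz constants sum to $C$, and that a solution lies within distance $R$ of the starting point. The \BlockProx\ method of Lin, Kuang, Alacaoglu, and Friedlander reaches accuracy $\varepsilon$ after $\tilde\BigO(C^2R^2/\varepsilon^2)$ messages. We show that the optimal count is linear in $1/\varepsilon$ and depends on who knows the regularizers. If only its endpoints can evaluate a regularizer, then $\BigO(\sqrt m\,CR/\varepsilon)$ messages suffice, at the last iterate and with nodes sampling independently. On every graph this is optimal among protocols obeying a blockwise support condition. If all nodes know the regularizers, as in network Lasso with known weights, then $\BigO(\sqrt n\log(n)\,CR/\varepsilon)$ messages suffice. On dense graphs this is far below the oracle complexity of finite-sum optimization. On every graph without isolated nodes it is optimal up to the logarithm, even if messages may have arbitrary content. For locally known regularizers we also give tight bounds under strong convexity and for terms that couple more than two nodes.
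\end{abstract}

\noindent\textbf{Keywords:} message complexity, partial separability, network Lasso, last-iterate convergence, lower bounds

\section{Introduction}

How many messages must a network exchange to minimize a sum of local losses and shared nonsmooth regularizers? We consider the problem of Lin et al.~\cite{LKAF},
\begin{equation}\label{eq:problem}
\min_{x\in\R^{nd}}\ H(x)\coloneqq F(x)+G(x),\qquad
F(x)=\sum_{i=1}^n f_i(x_i),\qquad G(x)=\sum_{j=1}^m G_j(x),
\end{equation}
in which all functions are convex and finite. Node $i$ owns the block $x_i\in\R^d$, and no other node can evaluate $f_i$. As in~\cite{LKAF}, a \emph{message} is one vector of $\R^d$. An \emph{$\varepsilon$-solution} is a random point $\hat x$ with $\E H(\hat x)-H^*\le\varepsilon$, where $H^*=\min H$. We write $R$ for a bound on the distance from the starting point to a minimizer.

\begin{definition}[Partial Separability]\label{def:ps}
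Each $G_j$ depends only on the blocks in a support $S_j\subseteq\{1,\dots,n\}$ of size $a_j\ge2$, and is Lipschitz with constant $c_j>0$. The \emph{total weight} is $C=\sum_jc_j$.
\end{definition}

A term on a single block can be moved into the corresponding loss, which is why we take $a_j\ge2$.

\subsection{Graph-Guided Problems}

The regularizer is \emph{graph-guided} when the supports are the edges $e\in\cE$ of a simple graph, which is also the communication network. We distinguish two kinds of access. The regularizers are \emph{private} if only the nodes in $S_j$ can evaluate $G_j$. This is the model of~\cite{LKAF}. They are \emph{public} if every node knows the graph and all the $G_j$. Network Lasso~\cite{HLB}, with $G_e(x)=w_e\norm{x_i-x_k}$ for $e=\{i,k\}$, is public once the weighted graph is known. The losses, which carry the data, remain private in both cases.

\subsection{Accuracy Bottleneck}

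In \BlockProx, each node independently samples a regularizer and, if it belongs to the support, applies its own block of the proximal map. On a graph this costs two expected messages per iteration. However, for $c_j\equiv c$, the error bound after $T$ iterations is $\tilde\BigO(mcR/\sqrt T)$ \cite[Theorems~5.6 and~5.9]{LKAF}. Under strong convexity the squared distance to the solution is $\BigO(1/T)$ \cite[Theorem~5.12]{LKAF}. These rates reflect sampling noise that persists at the solution.

The usual remedy stores one subgradient per regularizer. With independent sampling, the blocks of this vector are refreshed at different times, and the stored vector need not be a subgradient at any point. A second obstacle remains even with a common sampled index. Generic finite-sum methods need order $\sqrt m\,CR/\varepsilon$ proximal evaluations~\cite{WS}, and a direct distributed implementation communicates for each of them.

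\subsection{Coordination with Memory and Clusters}

Our first method, \MemProx, keeps the communication pattern of \BlockProx\ and lets each node remember its own block of each stored vector. We analyze it through a potential that is defined for arbitrary stored vectors, so blocks of different ages cause no difficulty.

Our second method, \ClusterProx, is for public regularizers. It groups the edges into clusters of logarithmic radius, and the root of each cluster evaluates all of that cluster's regularizers on local copies of the variables. Messages serve only to keep the copies consistent.

\subsection{Contributions and Roadmap}

\begin{description}[leftmargin=0cm,font=\normalfont\itshape]
\item[Algorithms] (Sections~\ref{sec:method}--\ref{sec:comm}). We define both methods and count their messages per iteration.

\item[Last-iterate rate] (Theorem~\ref{thm:main}). With the sampling probabilities of \BlockProx, and at the same communication cost per iteration, the last iterate of \MemProx\ has expected error
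\[
\BigO\left(mcR\,\min\Big\{\frac{\sqrt m}{T},\frac1{\sqrt T}\Big\}+\frac{LR^2}{T^2}+\frac{MR}{\sqrt T}\right).
\]
Here $L$ and $M$ measure the smooth and nonsmooth parts of $F$. Up to constants this is at most the bound of~\cite{LKAF} for every $T$, and it is of smaller order when $T\gg m\gg1$.

\item[Private regularizers] (Corollary~\ref{cor:messages} and Theorem~\ref{thm:lower-private}). On every graph, the message complexity of block-respecting protocols is $\Theta(\sqrt m\,CR/\varepsilon)$. Under $\mu$-strong convexity it is $\Theta(\sqrt m\,C/\sqrt{\mu\varepsilon})$; see also Theorem~\ref{thm:sc}. Theorem~\ref{thm:lower-hyper} treats larger supports.

\item[Public regularizers] (Theorems~\ref{thm:public} and~\ref{thm:lower-public}). On every graph without isolated nodes, the message complexity is $\sqrt n\,CR/\varepsilon$ up to a factor $\BigO(\log n)$. The lower bound has no span or support assumption and allows arbitrary messages.
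\end{description}

\begin{table}[t]
\centering\small
\caption{Cost of an $\varepsilon$-solution for convex graph-guided problems and small $\varepsilon$. The first two rows assume equal $c_j$ and omit lower-order terms. The second row counts proximal evaluations, and the others count messages.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Result & Setting & Cost\\
\midrule
\BlockProx~\cite{LKAF,VFA} & private, independent sampling & $\tilde\BigO(C^2R^2/\varepsilon^2)$\\
Finite-sum methods~\cite{WS,ACW} & common sampled index & $\BigO(\sqrt m\,CR/\varepsilon)$\\
\midrule
\MemProx\ (Corollary~\ref{cor:messages}) & private, independent sampling & $\BigO(\sqrt m\,CR/\varepsilon)$\\
Theorem~\ref{thm:lower-private} & private, block-respecting protocols & $\Omega(\sqrt m\,CR/\varepsilon)$\\
\ClusterProx\ (Theorem~\ref{thm:public}) & public & $\BigO(\sqrt n\log(n)\,CR/\varepsilon)$\\
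Theorem~\ref{thm:lower-public} & public, arbitrary messages & $\Omega(\sqrt n\,CR/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest works are~\cite{LKAF} and its sequel by Vaidyan, Friedlander, and Alacaoglu~\cite{VFA}, who prove an $\BigO(\log T/\sqrt T)$ last-iterate rate for \BlockProx\ with smooth losses. We borrow from \cite[Proposition~5.2]{LKAF} the observation that expected squared norms depend only on the sampling distribution of each individual node.

Faster rates are known when every sampled regularizer is updated as a whole. Examples are Point-SAGA~\cite{Defazio}, SPDHG~\cite{CERS}, stochastic decoupling~\cite{MR}, PURE-CD~\cite{AFC,ACW}, and SMPM~\cite{CGR}. This line of work gives $\BigO(1/T)$ rates for convex problems and $\BigO(1/T^2)$ rates under strong convexity, and Tran-Dinh and Liu~\cite{TL} obtain last-iterate rates for a randomized primal-dual method. The prediction and correction steps of \MemProx\ come from this family. Woodworth and Srebro~\cite{WS} use smoothing to attain $\BigO(\sqrt m\,CR/\varepsilon)$ proximal evaluations, up to a lower-order term, and prove this optimal for generic finite sums. We do not claim that oracle count as new. It does not determine the message complexity, because a node may evaluate many regularizers per message. Table~\ref{tab:compare} shows that for public regularizers the two quantities differ by a factor of about $\sqrt{m/n}$.

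Several other ingredients are known. Our assumption on $F$ is Lan's~\cite{Lan}, and acceleration through optimistic steps with gradients at a running average appears in~\cite{Cutkosky}. Zamani and Glineur~\cite{ZG} obtain optimal last iterates from linearly decaying stepsizes. Davis and Drusvyatskiy~\cite{DD} use the Moreau envelope as a potential, and envelopes with a shrinking parameter appear in recent last-iterate analyses of SGD~\cite{GS,OPW}. Our potential places the stored vectors and the running average inside such an envelope. The clustering is classical ball growing~\cite{Awerbuch,GVY}. Other graph decompositions have been used for graph-structured optimization in~\cite{YYZ,DMS}.

For consensus problems, extra local steps reduce the number of communication rounds to order $1/\varepsilon$~\cite{LLZ,SBBLM}, and lower bounds on rounds appear in~\cite{AS,SBBLM}. Our hard instances use the alternating chains of~\cite{AS,WS}, the zero-respecting formalism of~\cite{CDHS}, and the random hidden directions of~\cite{WS,WWSMS}. What we add is a placement of these chains on an arbitrary graph, with an argument that counts individual messages in the presence of relays.

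\section{The MemProx Method}\label{sec:method}

\subsection{Algorithm Design}

Fix a horizon $T\ge1$, a scale $\gamma>0$, and probabilities $p_j>0$ such that
\begin{equation}\label{eq:prob}
\textstyle\sum_{j:\,i\in S_j}p_j\le1\qquad\text{for every node } i.
\end{equation}
The sampling rule of \BlockProx\ is $p_j=1/m$. Put $\tau=T+2$ and
\begin{equation}\label{eq:params}
\begin{gathered}
\omega_t=\frac{(t+1)^2}{\tau^2},\qquad \theta_t=1-\omega_t,\qquad
\sigma_t=\frac1{\gamma\tau^2\theta_t^2},\qquad
\alpha_t=\gamma(2t+3)\theta_t,\qquad \kappa_t=\alpha_t\sigma_{t+1},\\
\lambda_j=\frac{64\gamma}{p_j}\min\Big\{\frac1{p_j},\tau\Big\},\qquad
\beta_{j,t}=\lambda_j\Big(2+\frac{p_j}{\kappa_t}\Big).
\end{gathered}
\end{equation}
The stepsize $\alpha_t$ first grows and then decays. For each regularizer the method keeps a vector $y_j\in\R^{nd}$ supported on $S_j$, whose block $y_{j,i}$ is stored at node $i$. Given the predicted point $z^{(t)}$ of Algorithm~\ref{alg:mem}, the candidate for replacing $y_j^{(t)}$ is
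\begin{equation}\label{eq:yhat}
\hat y_j^{(t)}=\frac{r_j^{(t)}-\prox_{\beta_{j,t}G_j}(r_j^{(t)})}{\beta_{j,t}},
\qquad r_j^{(t)}=z^{(t)}+(\beta_{j,t}-3\lambda_j)\,y_j^{(t)},
\end{equation}
where $\prox_\varphi(r)$ minimizes $\varphi+\frac12\norm{\cdot-r}^2$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\MemProx: independent sampling with memory}\label{alg:mem}
\KwData{parameters \eqref{eq:prob}--\eqref{eq:params}, initial point $x^{(0)}$}
set $w^{(0)}=x^{(0)}$, $g^{(0)}\in\partial F(w^{(0)})$, and $y_j^{(0)}=0$ for all $j$\;
\For{$t=0,\dots,T-1$}{
 \For{each node $i$ in parallel}{
  $z_i^{(t)}=x_i^{(t)}-\alpha_t\big(g_i^{(t)}+\sum_jy_{j,i}^{(t)}\big)$\;
  $w_i^{(t+1)}=(\omega_tw_i^{(t)}+\kappa_tz_i^{(t)})/(\omega_t+\kappa_t)$\;
  compute $g_i^{(t+1)}\in\partial f_i(w_i^{(t+1)})$\;
 }
 \For{each node $i$ in parallel}{
  select at most one $j$ with $i\in S_j$, each with probability $p_j$\;
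  set $y_{j,i}^{(t+1)}=\hat y_{j,i}^{(t)}$ for the selected $j$, and $y_{j,i}^{(t+1)}=y_{j,i}^{(t)}$ for all others\;
  $x_i^{(t+1)}=z_i^{(t)}-\alpha_t\big(g_i^{(t+1)}-g_i^{(t)}+\sum_j(y_{j,i}^{(t+1)}-y_{j,i}^{(t)})/p_j\big)$\;
 }
}
\Return{$x^{(T)}$}
\end{algorithm}

\subsection{Communication Protocol}

Under \emph{independent sampling}, each node makes its own selection. A node $i$ that selects $j$ receives the block $r_{j,k}^{(t)}$ from every other $k\in S_j$, evaluates~\eqref{eq:yhat}, and keeps block $i$. Answering this request does not change the state of node $k$.

The analysis uses only the marginal distribution of each selection. It therefore also covers \emph{shared sampling}, which is possible when $\sum_jp_j\le1$. Here a common seed selects at most one $j$ for the whole network. One member of $S_j$ collects the blocks of $r_j^{(t)}$ and returns the blocks of $\hat y_j^{(t)}$.

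\section{Specialization: The ClusterProx Algorithm}\label{sec:cluster}

Let $G$ be graph-guided and public, and give edge $e$ the weight $c_e$. We need the following standard decomposition, proved in Appendix~\ref{app:balls}.

\begin{lemma}[Ball Growing~\cite{Awerbuch,GVY}]\label{lem:balls}
The nodes of a positively weighted graph can be partitioned into clusters such that every node is within $\log_{5/4}(n+1)$ hops of the root of its cluster, and the edges between clusters carry at most half of the total weight.
\end{lemma}

Apply the lemma to $\cE_0=\cE$, let $\cE_1$ be the set of edges between clusters, apply the lemma to $\cE_1$, and continue. The set $\cE_l$ has weight at most $2^{-l}C$, so the process ends. For a cluster $B$ of level $l$, let $\cE(B)$ be the edges of $\cE_l$ inside $B$. The sets $\cE(B)$ partition $\cE$. Put $s_B=2^{l/2}$, and let $c_{B,i}$ be the weight of the edges of $\cE(B)$ incident to $i$.

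For each pair $(B,i)$ with $c_{B,i}>0$, introduce a variable $u_{B,i}\in\R^d$, and define
\begin{equation}\label{eq:lifted}
\tilde H(x,u)=F(x)+\sum_B\ \underbrace{\sum_{e=\{i,k\}\in\cE(B)}G_e(s_Bu_{B,i},\,s_Bu_{B,k})}_{f_B(u_B)}
\ +\sum_{(B,i)}c_{B,i}\norm{x_i-s_Bu_{B,i}}.
\end{equation}
This has the form~\eqref{eq:problem}. Each $B$ is a virtual node with block $u_B=(u_{B,i})_i$ and loss $f_B$, and the regularizers are the penalty terms in the last sum. The blocks now have unequal dimensions, which plays no role in the analysis.

\ClusterProx\ runs Algorithm~\ref{alg:mem} on $\tilde H$ from the origin, with the root of $B$ simulating the virtual node $B$, and returns the $x$-part of the last iterate.

\begin{proposition}[Equivalence of the Lifted Problem]\label{prop:lift}
We have $H(x)\le\tilde H(x,u)$ for all $(x,u)$. If $x^*$ minimizes $H$, then $\min\tilde H=H^*$, and $\tilde H$ has a minimizer of norm at most $\sqrt3\,\norm{x^*}$.
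\end{proposition}

\begin{proof}
For $e=\{i,k\}\in\cE(B)$, Lipschitz continuity gives
\[
G_e(x_i,x_k)\le G_e(s_Bu_{B,i},s_Bu_{B,k})+c_e\norm{x_i-s_Bu_{B,i}}+c_e\norm{x_k-s_Bu_{B,k}}.
\]
Summing over the edges yields $H\le\tilde H$, with equality when $u_{B,i}=x_i/s_B$. Each node has at most one copy per level. The lift of $x^*$ thus has squared norm at most $(1+\sum_{l\ge0}2^{-l})\norm{x^*}^2$.
\end{proof}

\section{Communication Analysis}\label{sec:comm}

\begin{proposition}[Messages per Iteration]\label{prop:comm}
An iteration of \MemProx\ uses $\sum_jb_jp_j$ messages in expectation, where $b_j=a_j(a_j-1)$ under independent sampling and $b_j=2(a_j-1)$ under shared sampling. For \ClusterProx, each message of the lifted problem costs at most $\log_{5/4}(n+1)$ messages along edges of the original graph.
\end{proposition}

\begin{proof}
Under independent sampling, each of the $a_j$ members of $S_j$ selects $j$ with probability $p_j$ and then receives $a_j-1$ vectors. Under shared sampling, a selection of $j$ moves $a_j-1$ vectors in each direction. In~\eqref{eq:lifted}, the penalty for $(B,i)$ involves only $x_i$ and $u_{B,i}$. Its messages are therefore vectors of $\R^d$, and they travel between $i$ and the root of $B$.
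\end{proof}

For graphs, $b_j=2$ under both rules. With $p_j=1/m$, an iteration of \MemProx\ costs two expected messages, exactly as in~\cite{LKAF}.

\section{Convergence Theory}\label{sec:convergence}

\subsection{Assumptions and Preliminaries}

\begin{assumption}\label{ass:main}
In addition to Definition~\ref{def:ps}:
\begin{enumerate}[label=(\alph*)]
\item $H$ has a minimizer $x^*$ with $\norm{x^{(0)}-x^*}\le R$, where $R>0$.
\item There are $L,M\ge0$ such that, for all $x,x'$ and all $g\in\partial F(x)$,
\[
F(x')\le F(x)+\ip{g}{x'-x}+\tfrac L2\norm{x'-x}^2+M\norm{x'-x}.
\]
\end{enumerate}
\end{assumption}

This covers every case treated in~\cite{LKAF}. If the subgradients of $F$ are bounded by $c$, take $L=0$ and $M=2c$. If $F$ is $L$-smooth, take $M=0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda^2=\sum_j\frac{c_j^2}{p_j}\min\Big\{\frac1{p_j},\tau\Big\},
\qquad\text{so that}\qquad \sum_j\lambda_jc_j^2=64\gamma\Lambda^2.
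\end{equation}

We use standard properties of the Moreau envelope $G_j^{[\nu]}(x)=\min_{x'}\{G_j(x')+\norm{x-x'}^2/(2\nu)\}$. It is convex and $(1/\nu)$-smooth, its gradient $v$ at $x$ lies in $\partial G_j(x-\nu v)$, and $G_j-\nu c_j^2/2\le G_j^{[\nu]}\le G_j$. Let
\[
\phi_t(u)=\omega_tF(w^{(t)})+\theta_tF\Big(\frac{u-\omega_tw^{(t)}}{\theta_t}\Big),
\qquad
\psi_j(u,y)=G_j^{[2\lambda_j]}(u-\lambda_jy)+\frac{\lambda_j}2\norm y^2.
\]
Our potential is
\begin{equation}\label{eq:potential}
\Phi_t=\min_u\Big\{\phi_t(u)+\sum_j\psi_j(u,y_j^{(t)})+\frac{\sigma_t}2\norm{x^{(t)}-u}^2\Big\}.
\end{equation}
Convexity of $F$, Lipschitz continuity of $G_j$, and $\frac12\norm y^2-c_j\norm y\ge-\frac12c_j^2$ give
\begin{equation}\label{eq:minorants}
\phi_t(u)\ge F(u),\qquad \psi_j(u,y)\ge G_j(u)-\tfrac32\lambda_jc_j^2,\qquad \psi_j(u,0)\le G_j(u).
\end{equation}

\subsection{Core Technical Lemmas}

Fix $0\le t<T$. In this subsection we drop the index $t$, mark the index $t+1$ by $+$, and write $\E^t$ for expectation conditioned on the selections before iteration $t$. Those selections determine $z$, $w^+$, $g^+$, and every $\hat y_j$. Put
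\[
h=\omega^+-\omega,\qquad \delta_j=\hat y_j-y_j,\qquad D=F(w)-F(w^+)-\ip{g^+}{w-w^+}\ge0.
\]
Each block of $y_j$ is replaced with probability $p_j$, so
\begin{equation}\label{eq:moments}
\E^t[y_j^+-y_j]=p_j\delta_j,\qquad \E^t\norm{y_j^+-y_j}^2=p_j\norm{\delta_j}^2.
\end{equation}

\begin{lemma}[Parameter Relations]\label{lem:params}
We have
\[
\sigma^+(1-\alpha\sigma)^2=\sigma,\qquad \kappa\theta^+\ge h,\qquad
\alpha\kappa\le\min\{16\gamma,\,36\gamma\omega\},\qquad \sigma_T\ge1/(4\gamma).
\]
\end{lemma}

\begin{proof}
Since $h=(2t+3)/\tau^2$, we have $\alpha\sigma=h/\theta=1-\theta^+/\theta$ and $\kappa=\theta h/(\theta^+)^2$. These imply the first two claims. Next, $h\le(2\tau-1)/\tau^2=\theta_T\le\theta^+$, so $\theta\le2\theta^+$. Therefore
\[
\alpha\kappa=\gamma\tau^2h^2(\theta/\theta^+)^2\le4\gamma(2t+3)^2/\tau^2,
\]
and $2t+3\le\min\{2\tau,3(t+1)\}$ gives the third claim. The last follows from $\theta_T\le2/\tau$.
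\end{proof}

The next three lemmas treat the three terms of~\eqref{eq:potential}. Each produces an inner product with $z-u$, and a suitable choice of $u$ will make these cancel.

\begin{lemma}[Distance Term]\label{lem:distance}
Let $\hat s=g^++\sum_j\hat y_j$ and $V=\norm{g^+-g}^2+\sum_j\norm{\delta_j}^2/p_j$. For every $u$,
\[
\frac{\sigma^+}2\,\E^t\norm{x^+-u}^2\le\frac\sigma2\norm{x-u}^2-\kappa\ip{\hat s-\sigma(x-u)}{z-u}+\alpha\kappa V.
\]
\end{lemma}

\begin{proof}
Write $z=x-\alpha s$ and $x^+=z-\alpha\Delta$, where $s=g+\sum_jy_j$ and $\Delta=g^+-g+\sum_j(y_j^+-y_j)/p_j$. Each node changes at most one stored block, so the vectors $y_j^+-y_j$ are mutually orthogonal. By~\eqref{eq:moments}, $\E^t\Delta=\hat s-s$ and $\E^t\norm\Delta^2\le2V$. Hence
\begin{align*}
\E^t\norm{x^+-u}^2
&\le\norm{z-u}^2-2\alpha\ip{\hat s-s}{z-u}+2\alpha^2V\\
&=\norm{x-u}^2-\norm{x-z}^2-2\alpha\ip{\hat s}{z-u}+2\alpha^2V\\
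&=(1-\alpha\sigma)^2\norm{x-u}^2-\norm{x-z-\alpha\sigma(x-u)}^2\\
&\qquad-2\alpha\ip{\hat s-\sigma(x-u)}{z-u}+2\alpha^2V.
\end{align*}
Discard the negative square, multiply by $\sigma^+/2$, and use Lemma~\ref{lem:params}.
\end{proof}

\begin{lemma}[Regularizer Term]\label{lem:reg}
For every $u$, with $v_j=\nabla_u\psi_j(u,y_j)$,
\[
\E^t\psi_j(u,y_j^+)\le\psi_j(u,y_j)+\kappa\ip{\hat y_j-v_j}{z-u}-\tfrac14p_j\lambda_j\norm{\delta_j}^2.
\]
\end{lemma}

\begin{proof}
Omit the index $j$ on vectors and scalars. The function $\psi_j(u,\cdot)$ is $\frac32\lambda$-smooth and has gradient $\lambda(y-v)$ at $y$. By~\eqref{eq:moments},
\begin{equation}\label{eq:reg-smooth}
\E^t\psi_j(u,y^+)-\psi_j(u,y)\le p\lambda\ip{y-v}{\delta}+\tfrac34p\lambda\norm\delta^2
=p\lambda\ip{\hat y-v}{\delta}-\tfrac14p\lambda\norm\delta^2.
\end{equation}
By~\eqref{eq:yhat}, $\hat y\in\partial G_j(z-\beta\delta-3\lambda y)$. Also $v\in\partial G_j(u-\lambda y-2\lambda v)$. Monotonicity of $\partial G_j$ gives
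\[
\ip{\hat y-v}{z-u-(\beta-2\lambda)\delta-2\lambda(\hat y-v)}\ge0.
\]
Since $\beta-2\lambda=p\lambda/\kappa$, it follows that $p\lambda\ip{\hat y-v}{\delta}\le\kappa\ip{\hat y-v}{z-u}$. Substitute this into~\eqref{eq:reg-smooth}.
\end{proof}

\begin{lemma}[Loss Term]\label{lem:loss}
For all $u,u'$ and all $\bar g\in\partial\phi^+(u)$,
\[
\phi(u')\ge\phi^+(u)+\ip{\bar g}{u'-u}-\kappa\ip{g^+-\bar g}{z-u}+\omega D.
\]
Moreover, $\norm{g^+-g}^2\le4LD+2M^2$.
\end{lemma}

\begin{proof}
Let $\tilde u=(u-\omega^+w^+)/\theta^+$ and $\tilde u'=(u'-\omega w)/\theta$. Then $\bar g\in\partial F(\tilde u)$, and
\[
\phi(u')\ge\omega F(w^+)+\theta F(\tilde u)-\omega\ip{g^+}{w^+-w}+\omega D+\theta\ip{\bar g}{\tilde u'-\tilde u}.
\]
Because $\omega=\omega^+-h$ and $\theta=\theta^++h$,
\begin{align*}
\omega F(w^+)+\theta F(\tilde u)&=\phi^+(u)-h\big(F(w^+)-F(\tilde u)\big)\ge\phi^+(u)-h\ip{g^+}{w^+-\tilde u},\\
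\theta(\tilde u'-\tilde u)&=u'-u+\omega(w^+-w)+h(w^+-\tilde u).
\end{align*}
Together these give
\[
\phi(u')\ge\phi^+(u)+\ip{\bar g}{u'-u}+\omega D-\ip{g^+-\bar g}{\omega(w^+-w)+h(w^+-\tilde u)}.
\]
The algorithm ensures $\omega(w^+-w)=\kappa(z-w^+)$, and $w^+-u=\theta^+(w^+-\tilde u)$. Thus
\[
\omega(w^+-w)+h(w^+-\tilde u)=\kappa(z-u)-(\kappa\theta^+-h)(w^+-\tilde u).
\]
The first claim follows from $\kappa\theta^+\ge h$ and $\ip{g^+-\bar g}{w^+-\tilde u}\ge0$.

For the second claim, the function $F-\ip{g^+}{\cdot}$ is minimized at $w^+$ and has the subgradient $g-g^+$ at $w$. Apply Assumption~\ref{ass:main}(b) to a step of length $\varrho\ge0$ from $w$ against this subgradient. This gives $D\ge\varrho(\norm{g-g^+}-M)-L\varrho^2/2$. As $\varrho$ is arbitrary, $\norm{g-g^+}\le M+\sqrt{2LD}$.
\end{proof}

\begin{proposition}[Expected Descent of the Potential]\label{prop:descent}
If $144L\gamma\le1$, then
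\[
\E\Phi_T\le\Phi_0+32\gamma TM^2+64\gamma\Lambda^2.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Choose the comparison point.}
Let $\Psi=\sum_j\psi_j(\cdot,y_j)+\frac\sigma2\norm{x-\cdot}^2$, and let $u$ minimize $\phi^++\Psi$. This point does not depend on the selections of iteration $t$. By optimality,
\[
\bar g\coloneqq-\nabla\Psi(u)=\sigma(x-u)-\textstyle\sum_jv_j\ \in\ \partial\phi^+(u).
\]
Add $\Psi(u')\ge\Psi(u)-\ip{\bar g}{u'-u}$ to the inequality of Lemma~\ref{lem:loss} and minimize over $u'$:
\begin{equation}\label{eq:old}
\Phi_t\ge\phi^+(u)+\Psi(u)-\kappa\ip{g^+-\bar g}{z-u}+\omega D.
\end{equation}

\emph{Step 2: Cancel the inner products.}
Use $u$ as a candidate in the definition of $\Phi_{t+1}$. Since $\hat s-\sigma(x-u)=g^+-\bar g+\sum_j(\hat y_j-v_j)$, Lemmas~\ref{lem:distance} and~\ref{lem:reg} give
\[
\E^t\Phi_{t+1}\le\phi^+(u)+\Psi(u)-\kappa\ip{g^+-\bar g}{z-u}+\alpha\kappa V-\tfrac14\textstyle\sum_jp_j\lambda_j\norm{\delta_j}^2.
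\]
Subtracting~\eqref{eq:old} and using the second part of Lemma~\ref{lem:loss}, we obtain
\[
\E^t\Phi_{t+1}-\Phi_t\le(4L\alpha\kappa-\omega)D+2\alpha\kappa M^2+\sum_j\Big(\frac{\alpha\kappa}{p_j}-\frac{p_j\lambda_j}4\Big)\norm{\delta_j}^2.
\]

\emph{Step 3: Sum the errors.}
By Lemma~\ref{lem:params}, the first term is nonpositive and the second is at most $32\gamma M^2$. If $p_j\tau\ge1$, then $p_j\lambda_j/4=16\gamma/p_j$, so the $j$th summand is nonpositive.

For the other $j$, note that $\norm{\hat y_j}\le c_j$ and $\E^t\norm{y_j^+}^2=(1-p_j)\norm{y_j}^2+p_j\norm{\hat y_j}^2$. By induction $\E\norm{y_j}^2\le c_j^2$, and so $\E\norm{\delta_j}^2\le4c_j^2$. Over all iterations these $j$ contribute at most $64\gamma T\sum_{j:\,p_j\tau<1}c_j^2/p_j\le64\gamma\Lambda^2$.
\end{proof}

One more inequality lets us pass from the minimizer in~\eqref{eq:potential} to the iterate itself.

\begin{lemma}[Reflection Bound]\label{lem:reflect}
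If $144L\gamma\le1$, then for all $x,u\in\R^{nd}$,
\[
H(x)-H^*\le2\big(H(u)-H^*\big)+\frac{\norm{x-u}^2}{4\gamma}+16\gamma(M^2+\Lambda^2).
\]
\end{lemma}

\begin{proof}
Let $\varrho=\norm{x-u}$. By Cauchy--Schwarz and~\eqref{eq:prob},
\[
|G(x)-G(u)|\le\Big(\sum_j\frac{c_j^2}{p_j}\Big)^{1/2}\Big(\sum_jp_j\norm{(x-u)_{S_j}}^2\Big)^{1/2}\le\Lambda\varrho.
\]
Apply this and Assumption~\ref{ass:main}(b), with base point $u$, to both $x$ and $2u-x$. The linear terms cancel, leaving
\[
H(x)+H^*\le H(x)+H(2u-x)\le2H(u)+L\varrho^2+2(M+\Lambda)\varrho.
\]
Finally, $L\le1/(8\gamma)$ and $2(M+\Lambda)\varrho\le\varrho^2/(8\gamma)+16\gamma(M^2+\Lambda^2)$.
\end{proof}

\subsection{Convergence of the Last Iterate}

\begin{theorem}[Last-Iterate Convergence]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and set
\[
1/\gamma=144L+15\tau\Lambda/R+7\tau^{3/2}M/R.
\]
Under either sampling rule, the output of \MemProx\ satisfies
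\begin{equation}\label{eq:main}
\E H(x^{(T)})-H^*\le\frac{46\Lambda R}{\tau}+\frac{216LR^2}{\tau^2}+\frac{20MR}{\sqrt\tau}.
\end{equation}
For $p_j=1/m$ and $c_j\equiv c$, we have $\Lambda=mc\sqrt{\min\{m,\tau\}}$.
\end{theorem}

\begin{proof}
\emph{Step 1: Bound the initial potential.}
Let $R_0=\norm{x^{(0)}-x^*}$, and take $u=\omega_0x^{(0)}+\theta_0x^*$ in~\eqref{eq:potential}. By~\eqref{eq:minorants} and convexity of $G$,
\[
\Phi_0-H^*\le\frac{H(x^{(0)})-H^*}{\tau^2}+\frac{R_0^2}{2\gamma\tau^2}
\le\frac{3R_0^2}{4\gamma\tau^2}+2\gamma(M^2+\Lambda^2).
\]
The second inequality uses $\tau\ge3$ and Lemma~\ref{lem:reflect} for the pair $(x^{(0)},x^*)$.

\emph{Step 2: Bound the final gap.}
Let $u$ attain the minimum defining $\Phi_T$. By~\eqref{eq:Lambda}, \eqref{eq:minorants}, and $\sigma_T\ge1/(4\gamma)$,
\[
\Phi_T\ge H(u)+\frac{\norm{x^{(T)}-u}^2}{8\gamma}-96\gamma\Lambda^2.
\]
Lemma~\ref{lem:reflect} now gives $H(x^{(T)})-H^*\le2(\Phi_T-H^*)+208\gamma\Lambda^2+16\gamma M^2$.

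\emph{Step 3: Combine.}
With Proposition~\ref{prop:descent}, these bounds yield
\begin{equation}\label{eq:general}
\E H(x^{(T)})-H^*\le\frac{3R_0^2}{2\gamma\tau^2}+340\gamma\Lambda^2+64\gamma\tau M^2.
\end{equation}
The choice of $\gamma$ ensures $\gamma\Lambda\le R/(15\tau)$ and $\gamma M\le R/(7\tau^{3/2})$. Use these in the last two terms and substitute for $1/\gamma$ in the first.
\end{proof}

\subsection{Total Number of Messages}

Lowering the probabilities adds local steps without adding messages. This removes $L$ and $M$ from the message count.

\begin{corollary}[Private Regularizers]\label{cor:messages}
Let Assumption~\ref{ass:main} hold, and let $W=\sum_j(b_jc_j)^{2/3}$ with $b_j$ as in Proposition~\ref{prop:comm}. For suitable $T$ and $p_j$, \MemProx\ returns an $\varepsilon$-solution with at most $92\,W^{3/2}R/\varepsilon$ expected messages. For graph-guided problems this is at most $184\sqrt m\,CR/\varepsilon$.
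\end{corollary}

\begin{proof}
Set
\[
\nu_j=\frac{92R\sqrt W}{\varepsilon}\,\frac{c_j^{2/3}}{b_j^{1/3}},\qquad
T=\left\lceil\max\Big\{\sum_j\nu_j,\ \sqrt{\frac{864LR^2}\varepsilon},\ \Big(\frac{80MR}\varepsilon\Big)^2\Big\}\right\rceil,\qquad
p_j=\frac{\nu_j}T.
\]
Then $\sum_jp_j\le1$ and $\Lambda/\tau\le(\sum_jc_j^2/\nu_j^2)^{1/2}=\varepsilon/(92R)$. The three terms in~\eqref{eq:main} are at most $\varepsilon/2$, $\varepsilon/4$, and $\varepsilon/4$. The expected number of messages is $\sum_jb_j\nu_j=92W^{3/2}R/\varepsilon$. For graphs, H\"older's inequality gives $W^{3/2}\le2\sqrt m\,C$.
\end{proof}

\begin{theorem}[Public Regularizers]\label{thm:public}
Let Assumption~\ref{ass:main} hold with $x^{(0)}=0$, and let $G$ be graph-guided and public. With the parameters of Corollary~\ref{cor:messages} for the lifted problem, \ClusterProx\ returns an $\varepsilon$-solution using
\[
\BigO\big(\sqrt n\log(n)\,CR/\varepsilon\big)
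\]
expected messages, all along edges of the graph. The implied constant is absolute. On graphs of bounded diameter the factor $\log n$ can be omitted.
\end{theorem}

\begin{proof}
The sum of the virtual losses is Lipschitz with constant $\sum_l2^{l/2}2^{-l}C\le4C$. Hence, by Proposition~\ref{prop:lift}, the lifted problem satisfies Assumption~\ref{ass:main} with constants $L$, $M+8C$, and $\sqrt3R$.

A penalty term of level $l$ is Lipschitz with constant $2^{(l+1)/2}c_{B,i}$. That level has at most $n$ penalty terms, and their weights $c_{B,i}$ sum to at most $2^{1-l}C$. By H\"older's inequality, the quantity $W$ of the lifted problem obeys
\[
W\le\sum_{l\ge0}2^{1+l/3}\,n^{1/3}(2^{1-l}C)^{2/3}
=2^{5/3}n^{1/3}C^{2/3}\sum_{l\ge0}2^{-l/3}\le16\,n^{1/3}C^{2/3}.
\]
Corollary~\ref{cor:messages} gives an $\varepsilon$-solution of the lifted problem after $\BigO(\sqrt n\,CR/\varepsilon)$ lifted messages. Its $x$-part is an $\varepsilon$-solution of~\eqref{eq:problem} by Proposition~\ref{prop:lift}. Sent along a shortest path, each lifted message needs $\BigO(\log n)$ hops by Proposition~\ref{prop:comm}, and never more than the diameter.
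\end{proof}

On the complete graph with $c_e\equiv c$, the count is $\BigO(n^{5/2}cR/\varepsilon)$. The finite-sum bound is $\BigO(n^3cR/\varepsilon)$, and the bound for \BlockProx\ is $\tilde\BigO(n^4c^2R^2/\varepsilon^2)$.

\subsection{Convergence under Strong Convexity}

\begin{theorem}[Strongly Convex Losses]\label{thm:sc}
Let Assumption~\ref{ass:main} hold, let $F$ be $\mu$-strongly convex, and let $\varepsilon\le\mu R^2/4$. With $p_j=1/m$ and $c_j\equiv c$, restarted \MemProx\ returns an $\varepsilon$-solution after
\[
\BigO\left(\frac{m^{3/2}c}{\sqrt{\mu\varepsilon}}+\sqrt{\frac L\mu}\,\log\frac{\mu R^2}\varepsilon+\frac{M^2}{\mu\varepsilon}\right)
\]
iterations. For arbitrary $c_j$, restarting with the parameters of Corollary~\ref{cor:messages} uses $\BigO(W^{3/2}/\sqrt{\mu\varepsilon})$ expected messages. On graphs this is $\BigO(\sqrt m\,C/\sqrt{\mu\varepsilon})$.
\end{theorem}

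\begin{proof}
Inequality~\eqref{eq:general} holds for any starting point and is affine in $R_0^2$. So~\eqref{eq:main} remains valid for a random start with $\E R_0^2\le R^2$. Run stage $k=0,1,\dots$ from the previous output, with radius $R_k=2^{-k/2}R$ and target $\varepsilon_k=\mu R_k^2/4$. By strong convexity, the output has expected squared distance at most $2\varepsilon_k/\mu=R_{k+1}^2$ from $x^*$, as the next stage requires.

By~\eqref{eq:main} and $L\ge\mu$, stage $k$ needs $\BigO(m^{3/2}c/\sqrt{\mu\varepsilon_k}+\sqrt{L/\mu}+M^2/(\mu\varepsilon_k))$ iterations. With Corollary~\ref{cor:messages} it needs $\BigO(W^{3/2}/\sqrt{\mu\varepsilon_k})$ messages. Stop at the first $k$ with $\varepsilon_k\le\varepsilon$ and sum over the stages.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $x^{(0)}=0$, local computation is free, and a message may join any two nodes, adjacent or not. The dimension $d$ may grow with the budget.

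\subsection{Private Regularizers}

\begin{definition}[Block-Respecting Protocol]\label{def:respecting}
For each block $l$, node $a$ keeps a set $I_{a,l}\subseteq\{1,\dots,d\}$ of discovered coordinates, initially empty. The protocol performs finitely many operations of two kinds, chosen adaptively and possibly at random.
\begin{enumerate}[label=(\roman*)]
\item \emph{Local step.} Node $a$ chooses a nonnegative combination $\varphi$ of $f_a$ and $\{G_j:a\in S_j\}$, and a point $x$ with $\supp x_l\subseteq I_{a,l}$ for all $l$. It computes $\prox_\varphi(x)$ or the minimum-norm subgradient of $\varphi$ at $x$. The support of each block $l$ of the result joins $I_{a,l}$.
\item \emph{Message.} Node $a$ sends node $b$ a vector for one block $l$, supported in $I_{a,l}$. Its support joins $I_{b,l}$.
\end{enumerate}
The output satisfies $\supp\hat x_l\subseteq\bigcup_aI_{a,l}$ for all $l$.
\end{definition}

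The definition allows caching, relaying, and aggregation within a block. It excludes adding vectors that belong to different blocks. It covers \BlockProx, \MemProx, and edgewise ADMM and primal-dual methods, when they start at zero and use minimum-norm subgradients.

\subsubsection{Supporting Lemma}

A \emph{chain} is specified by a regularizer $j$, distinct nodes $i,k\in S_j$, a length $K$ divisible by $4$, a weight $\zeta>0$, and a height $\rho>0$. It reserves $K$ coordinates of $\R^d$ that no other chain uses. Let $\xi_r$ be the $r$th reserved coordinate of $x_i$ if $r\equiv0,1\pmod4$, and of $x_k$ otherwise. With $\xi_0=\rho$, the chain consists of the \emph{links}
\[
\zeta\,|\xi_r-\xi_{r-1}|,\qquad r=1,\dots,K.
\]
Links with $r\equiv1\pmod4$ involve only $x_i$ and are called $i$-links. Those with $r\equiv3\pmod4$ involve only $x_k$ and are called $k$-links. All links vanish when $\xi_r\equiv\rho$, and they sum to at least $\zeta\rho$ when $\xi_K=0$.

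We always put the even links in $G_j$. The $i$-links go into a function that no node of $S_j\setminus\{i\}$ can evaluate, and the $k$-links into a function that no node of $S_j\setminus\{k\}$ can evaluate. The variables $\xi_r$ appear nowhere else in $H$, except possibly in a term $\frac\mu2\norm x^2$ of $F$.

A message is \emph{charged} to the chain if it is for a block $l\in\{i,k\}$ and its sender or receiver lies in $S_j\setminus\{l\}$.

\begin{lemma}[Progress along a Chain]\label{lem:chain}
If $q$ messages of a block-respecting protocol are charged to a chain, then the output has $\xi_r=0$ for all $r>2q+2$.
\end{lemma}

\begin{proof}
Split the sets $I_{a,l}$ with $l\in\{i,k\}$ into two sides. Side $\mathcal K$ consists of $I_{k,i}$, $I_{k,k}$, and all $I_{a,k}$ with $a\notin S_j$. Side $\mathcal I$ consists of the rest. Every message between the sides is charged. The \emph{level} of a side is the largest $r$ such that it has discovered $\xi_r$ in the block to which $\xi_r$ belongs, or $0$ if there is none.

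Consider a local step at node $a$.
\begin{itemize}
\item If $a\in S_j\setminus\{k\}$, both of its sets lie in $\mathcal I$, and $\varphi$ contains no $k$-link.
\item If $a=k$, both lie in $\mathcal K$, and $\varphi$ contains no $i$-link.
\item If $a\notin S_j$, then $\varphi$ contains no even link. The step acts separately on the chain variables in $x_i$, on side $\mathcal I$ and without $k$-links, and on those in $x_k$, on side $\mathcal K$ and without $i$-links.
\end{itemize}
When link $r+1$ is absent, the variables $\xi_{r+1},\dots,\xi_K$ enter $\varphi$ through a separate summand that is minimized at zero. If they vanish in the query, they vanish in the result. Local steps therefore preserve an upper bound $r$ on the level of $\mathcal I$ when $r\equiv2\pmod 4$, and on the level of $\mathcal K$ when $r\equiv0\pmod 4$.

We claim that after $q$ charged messages, each side is bounded by whichever of $2q$ and $2q+2$ has its residue. This holds for $q=0$. Just after the next charged message both levels are at most $2q+2$. The bounds $2q+2$ and $2q+4$ then hold and persist until another message is charged.
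\end{proof}

\subsubsection{Main Results}

\begin{theorem}[Lower Bound on Every Graph]\label{thm:lower-private}
Fix a graph with $m\ge1$ edges, constants $c,R,\mu>0$, and $N\ge0$. There are instances with symmetric $c$-Lipschitz edge regularizers on which every block-respecting protocol with at most $N$ expected messages obeys the following bounds.
\begin{enumerate}[label=(\alph*)]
\item For an instance with Lipschitz $F$ and a minimizer of norm at most $R$,
\[
\E H(\hat x)-H^*\ge\frac{m^{3/2}cR}{111(N+m)}.
\]
\item For an instance with $\mu$-strongly convex $F$ satisfying Assumption~\ref{ass:main}(b),
\[
\E\norm{\hat x-x^*}^2\ge\frac{m^3c^2}{4096\,\mu^2(N+m)^2}.
\]
\end{enumerate}
If no node has degree one, then $F=0$ in (a) and $F=\frac\mu2\norm\cdot^2$ in (b).
\end{theorem}

\begin{proof}
\emph{Step 1: Place the chains.}
Let $\ell=\lfloor4N/m\rfloor$, $K=4\ell+4\le16(N+m)/m$, and $\zeta=c/(2\sqrt K)$. Give each edge $e=\{i,k\}$ one chain. Order the edges at each node cyclically. Put the $i$-links of $e$ in the regularizer of the next edge at $i$, or in $f_i$ if $i$ has degree one. Node $k$ can evaluate neither. Treat the $k$-links in the same way.

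To make each regularizer symmetric, add a copy of it with its two arguments exchanged. The added terms involve only \emph{mirror variables}, that is, reserved coordinates outside the block of their chain variable. So the placement rules still hold.

Before mirroring, a regularizer involves $K$ variables of its own chain and at most $K/2$ from each of two other chains. In all it involves at most $4K$ scalar variables, each in exactly one term. It is thus Lipschitz with constant $\zeta\sqrt{4K}=c$.

\emph{Step 2: Count the charges.}
A message for block $l$ from $a$ to $b$ can be charged only to the chains of $\{a,l\}$ and $\{b,l\}$. Call a chain \emph{slow} if it receives at most $\ell$ charges. The expected number of other chains is at most $2N/(\ell+1)\le m/2$. By Lemma~\ref{lem:chain}, the output has $\xi_r=0$ for $r>K/2$ on every slow chain.

\emph{Step 3: The convex case.}
Set all chain and mirror variables to $\rho$ and all other coordinates to zero. This gives the minimum value $H^*=0$. Each chain variable lies in at most two links and so has at most two mirrors. The minimizer therefore has norm at most $R$ when $\rho=R/\sqrt{3mK}$. The slow chains give
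\[
\E H(\hat x)\ge\frac m2\,\zeta\rho=\frac{\sqrt m\,cR}{4\sqrt3\,K}\ge\frac{m^{3/2}cR}{111(N+m)}.
\]

\emph{Step 4: The strongly convex case.}
Add $\frac\mu2\norm x^2$ to $F$ and take $\rho=\zeta/(\mu K)$. For any values of the variables of a chain,
\[
\frac\mu2\sum_{r=1}^K(\xi_r^2-\rho^2)\ge\mu\rho\sum_{r=1}^K(\xi_r-\rho)\ge-\zeta\sum_{r=1}^K|\xi_r-\xi_{r-1}|.
\]
Hence the unique minimizer has $\xi_r\equiv\rho$ on every chain, and
\[
\E\norm{\hat x-x^*}^2\ge\frac m2\cdot\frac K2\,\rho^2=\frac{mc^2}{16\mu^2K^2}.
\]
The bound on $K$ finishes the proof.
\end{proof}

With $C=mc$, an $\varepsilon$-solution thus requires $N+m\ge\sqrt m\,CR/(111\varepsilon)$ in case (a) and $N+m\ge\sqrt m\,C/(91\sqrt{\mu\varepsilon})$ in case (b). These match Corollary~\ref{cor:messages} and Theorem~\ref{thm:sc} once the right-hand sides exceed $2m$. On graphs without leaves, smoothness of $F$ does not help.

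For larger supports with bounded overlap, the next result matches Corollary~\ref{cor:messages} under shared sampling, where $b_j\le2a_j$.

\begin{theorem}[Lower Bound for General Supports]\label{thm:lower-hyper}
Fix supports $S_j$ such that any two nodes lie together in at most $\chi$ of them, and fix $c_j,R>0$. Let $W_0=\sum_j(a_jc_j)^{2/3}$ and $\pi_j=(a_jc_j)^{2/3}/W_0$. For every $N\ge\max_ja_j/\pi_j$ there is an instance satisfying Assumption~\ref{ass:main} on which every block-respecting protocol with at most $N$ expected messages has
\[
\E H(\hat x)-H^*\ge\frac{W_0^{3/2}R}{338\,\chi N}.
\]
\end{theorem}

\begin{proof}
Let $\ell_j=\lceil12\chi N\pi_j/a_j\rceil\le13\chi N\pi_j/a_j$. Choose $\lfloor a_j/2\rfloor\ge a_j/3$ disjoint pairs in $S_j$. Give each pair a chain with
\[
K_j=4\ell_j,\qquad\zeta_j=\frac{c_j}{\sqrt{a_jK_j}},\qquad\rho_j=R\sqrt{\frac{\pi_j}{a_jK_j}},
\]
and put its odd links in the losses of its two nodes. Then $G_j$ is $c_j$-Lipschitz, and $H^*=0$ is attained within norm $R$.

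By Lemma~\ref{lem:chain}, a chain of $G_j$ with fewer than $\ell_j$ charges contributes at least
\[
\zeta_j\rho_j=\ell_j\,\frac{c_jR\sqrt{\pi_j}}{4a_j\ell_j^2}\ge\ell_j\,\frac{W_0^{3/2}R}{676\chi^2N^2}.
\]
The numbers $\ell_j$ sum to at least $4\chi N$ over all chains. A message is charged to at most $2\chi$ chains, so their sum over the chains with at least $\ell_j$ charges has expectation at most $2\chi N$. The remaining chains give the claim.
\end{proof}

\subsection{Public Regularizers and Arbitrary Messages}

We now drop the support condition. A \emph{$Q$-bounded protocol} runs for $Q$ synchronous rounds. In a round, each node first queries its own loss at a point of norm at most $Q$. It obtains the value, the minimum-norm subgradient, and the proximal point for a stepsize of its choice. It may then send messages of any content and length to any nodes. Finally node $i$ outputs $\hat x_i$ with $\norm{\hat x_i}\le Q$. All actions are measurable functions of a shared random seed, the public regularizers, and what the node has seen.

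The integer $Q$ affects only the dimension of the hard instance. On Lipschitz losses, both of our methods are $Q$-bounded for some $Q$ independent of $d$.

\begin{theorem}[Lower Bound for Arbitrary Messages]\label{thm:lower-public}
Fix a graph on $n$ nodes, none isolated, and fix $C,R>0$, $N\ge0$, and $Q$. There are a dimension $d$, public symmetric regularizers of total weight at most $C$, and random Lipschitz losses, always with a minimizer of norm at most $R$, such that every $Q$-bounded protocol with at most $N$ expected messages has
\[
\E[H(\hat x)-H^*]\ge\frac{\sqrt n\,CR}{91(N+n)}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Construct the instance.}
Let
\[
c=\frac Cn,\qquad K=\Big\lfloor\frac{4N}n\Big\rfloor+2,\qquad
\zeta=\frac c{2\sqrt K},\qquad\rho=\frac R{\sqrt{2nK}},\qquad\eta=\frac\rho{4K}.
\]
Split $\R^d$ into $nK$ orthogonal subspaces of dimension $d_0$, indexed by pairs $(k,r)$. Draw an independent uniform unit vector $v_{k,r}$ in each. Let $P_k$ project onto the $K$ subspaces with first index $k$.

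For each node $k$, choose a neighbor $k'$ and add $\frac c2\norm{P_k(x_k-x_{k'})}$ to the regularizer of $\{k,k'\}$. Unused edges receive the zero function. These regularizers are deterministic, and their Lipschitz constants sum to less than $C$. Define the links
\[
\ell_{k,r}(u)=\zeta\max\{0,\ \ip{v_{k,r-1}}u-\ip{v_{k,r}}u-\eta\},\qquad r=1,\dots,K,
\]
where $\ip{v_{k,0}}u$ stands for the constant $\rho$. Add the odd links to $f_k$ and the even links to $f_{k'}$.

Starting from zero, add $\rho\sum_rv_{k,r}$ to both $x_k$ and $x_{k'}$ for every $k$. The resulting point has norm $R$ and value $H^*=0$. The sum of the even links of $k$ depends only on $P_ku$ and is Lipschitz with constant $\zeta\sqrt K=c/2$. So the nonnegative terms introduced for $k$ sum to at least
\begin{equation}\label{eq:chain-value}
\sum_{r=1}^K\ell_{k,r}(x_k)\ge\zeta\big(\rho-K\eta-\ip{v_{k,K}}{x_k}\big).
\end{equation}

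\emph{Step 2: Simulate a fixed schedule.}
A \emph{schedule} is a set of triples (round, sender, receiver). Fix one. Call $\ell_{k,r}$ \emph{open} in a round if $r\le q+1$, where $q$ counts the triples of earlier rounds that involve $k$. Otherwise call it \emph{closed}. In the \emph{simulated run}, queries are answered with the closed links deleted, and messages follow the schedule exactly. Unscheduled messages are dropped and missing ones are replaced by blanks. On any view for which the protocol is undefined, a node queries and outputs zero.

In this run, the query of the node holding a closed link $\ell_{k,r}$ is independent of $v_{k,r-1}$ and of $v_{k,r}$. Indeed, a vector $v_{k,s}$ with $s\ge q+2$ has appeared in no open link. The remaining case is $r=q+2$ with the vector $v_{k,q+1}$. The only open link containing this vector is $\ell_{k,q+1}$, and node $k$ has neither sent nor received a message since that link opened. One of $\ell_{k,q+1}$ and $\ell_{k,q+2}$ is held by $k$ and the other by $k'$. Thus nothing that depends on $v_{k,q+1}$ has reached the holder of $\ell_{k,q+2}$. Likewise, if at most $K-2$ triples involve $k$, then $\hat x_k$ is independent of $v_{k,K}$.

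\emph{Step 3: Pass to the actual run.}
If $\norm u\le Q$ and $u$ is independent of $v_{k,r}$, then $\Pr(|\ip{v_{k,r}}u|>\eta/2)\le4Q^2/(d_0\eta^2)$. The number of independent pairs identified in Step~2, over all schedules, is finite and does not depend on $d_0$. For large $d_0$, with probability at least $3/4$ all their inner products are at most $\eta/2$ in absolute value. Call this event $\mathcal A$.

On $\mathcal A$, each closed link takes its minimum value zero at its holder's query. No other term of that loss acts on the two subspaces of the link. Deleting the link therefore changes neither the value, nor the minimum-norm subgradient, nor the proximal point. By induction on the rounds, the actual run coincides on $\mathcal A$ with the simulated run for the schedule that the actual run produces.

\emph{Step 4: Count the messages.}
Call $k$ \emph{slow} if at most $K-2$ messages involve it. The expected number of other nodes is at most $2N/(K-1)\le n/2$. Hence the expected number of slow nodes, counted only on $\mathcal A$, is at least $n/4$. By~\eqref{eq:chain-value}, each contributes at least $\zeta(\rho-\rho/4-\eta/2)\ge\zeta\rho/2$. Since $K\le4(N+n)/n$,
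\[
\E H(\hat x)\ge\frac{n\zeta\rho}8=\frac{CR}{16\sqrt{2n}\,K}\ge\frac{\sqrt n\,CR}{91(N+n)}.\qedhere
\]
\end{proof}

The theorem applies a fortiori to private regularizers. So for graphs with $m=\BigO(n)$, which include trees and planar graphs, the convex bound of Corollary~\ref{cor:messages} is optimal without the support condition.

\section{Conclusion and Future Work}

For graph-guided problems at high accuracy, the worst-case number of messages is of order $\sqrt m\,CR/\varepsilon$ with private regularizers and, up to a logarithm, $\sqrt n\,CR/\varepsilon$ with public ones. Neither expression involves the diameter, the degrees, or a spectral gap.

The improvement over \BlockProx\ has two costs. A node stores one vector per incident regularizer, and the parameters depend on the horizon and the problem constants. It would be useful to remove either requirement.

Three gaps remain. On dense graphs the lower bound for private regularizers covers only block-respecting protocols, and we do not know whether coding across blocks can beat it. The bounds for public regularizers differ by a factor $\log n$, which comes entirely from routing. Finally, the optimal count for heavily overlapping supports is open.

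\appendix

\section{Proof of Lemma~\ref{lem:balls}}\label{app:balls}

Let $C'>0$ be the total weight. Pick an unassigned node as a root, and grow a ball $B$ around it, one hop at a time, in the subgraph induced by the unassigned nodes. Let $\vol(B)$ be $C'/n$ plus the weight of the edges inside $B$. Let $\cut(B)$ be the weight of the edges from $B$ to the other unassigned nodes. Stop as soon as $\cut(B)\le\vol(B)/4$, declare $B$ a cluster, and repeat.

Each additional hop absorbs the cut edges and so multiplies the volume by more than $5/4$. The volume stays between $C'/n$ and $(n+1)C'/n$, so the radius is at most $\log_{5/4}(n+1)$. An edge between two clusters is counted in the cut of the earlier one. There are at most $n$ clusters, and their volumes sum to at most $2C'$. The edges between clusters therefore have weight at most $C'/2$. \qed

\end{document}
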